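\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{The nucleolus of $p$-additive games: explicit formulas and a characterization of inventory games with temporary discounts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the nucleolus of every $p$-additive game. For $p>0$ it is given by a recursion that takes $O(n^2)$ operations, and for $p<0$ by a closed formula. The ratio between the nucleolus and the modified SOC-rule is shown to be monotone in the weight of a player, and for each $p>0$ the worst-case relative distance between the two rules is found. We then prove that the nucleolus is population monotonic on the class of $p$-additive games if and only if $p=\frac12$ or $p=1$. More generally, let the cost of a coalition be a fixed continuous and strictly concave function of its total weight. Then the nucleolus is population monotonic for all populations and weights if and only if that function is quadratic. Up to sign and an additive game, the resulting games are the inventory games with non discriminatory temporary discounts.

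\textbf{Key words:} $p$-additive games, inventory games, nucleolus, modified SOC-rule, population monotonic allocation schemes.

\textbf{AMS Subject classification:} 91A12, 90B05
\end{abstract}

\section{Introduction}

This paper studies the nucleolus (Schmeidler, 1969) on the class of $p$-additive games. We ask what it is, which players it favours in comparison with the modified SOC-rule, and whether a group of firms that uses it can admit new members without harming the old ones.

Meca et al. (2007) introduce $p$-additive games, in which the $p$-th power of the characteristic function is additive. The case $p=2$ gives the inventory cost games of Meca et al. (2004), and the case $p=\frac12$ gives the inventory games with non discriminatory temporary discounts. Meca et al. (2007) prove that all these games are totally balanced. They also show that a proportional rule, the modified SOC-rule, yields a population monotonic allocation scheme (Sprumont, 1990) when it is applied to every subgame. They do not consider the nucleolus. Allocation rules for games that depend only on a total weight are also studied by Sudh\"olter (1998) and Karsten et al. (2017).

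The nucleolus of a convex game can be computed in polynomial time, by the ellipsoid method (Faigle et al., 2001) or by nested submodular minimizations (Maggiorano et al., 2025). Arin and I\~narra (1998) characterize it through partitions and antipartitions. Formulas are available for special classes, such as airport games (Littlechild, 1974), bankruptcy games (Aumann and Maschler, 1985) and games with pairwise interactions (Deng and Papadimitriou, 1994). The last class covers $p=\frac12$. Legros (1986) and Driessen (1988) give conditions under which the nucleolus splits the nonseparable cost equally. We know of no formula for inventory cost games, or for general $p$.

S\"onmez (1993) shows that the nucleolus is population monotonic on airport games but not on all convex games. Blier-Wong and Lauzier (2026) report a similar failure for risk-sharing games. Now, with the individual values fixed, $p$-additive games tend to airport games as $p\to\infty$. So the nucleolus is population monotonic at $p=\frac12$, at $p=1$ and in the limit $p=\infty$. We prove that there is no other such value of $p$, and that no nonquadratic strictly concave cost function has this property.

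Section \ref{preli} collects the definitions and the known results that we use. In section \ref{conc} we compute the nucleolus for an arbitrary continuous concave function of the total weight. Section \ref{padd} gives a simpler recursion when the marginal cost is convex, and obtains the nucleolus of all $p$-additive games. The comparison with the modified SOC-rule is made in section \ref{soc}. Population monotonicity is characterized in section \ref{pm}.

\section{\label{preli}Preliminaries}

Let $N=\{1,\dots,n\}$. We write $[k]=\{1,\dots,k\}$, $[0]=\varnothing$ and $x(S)=\sum_{i\in S}x_i$. A coalition is proper if it differs from $\varnothing$ and $N$. Partitions of $N$ consist of proper coalitions. An antipartition consists of the complements of the blocks of a partition.

In a cost game $(N,c)$, the excess of $S$ at $x$ is $e(S,x)=c(S)-x(S)$. The nucleolus $\nu(N,c)$ is the vector with $x(N)=c(N)$ that lexicographically maximizes the nondecreasingly ordered excesses of the proper coalitions. All our games have a nonempty core, so individual rationality need not be imposed and $\nu$ is a core-allocation. Symmetric players get the same amount. The marginal costs and the gap function are
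\[
M_i=c(N)-c(N\setminus\{i\}),\qquad G(S)=c(S)-M(S).
\]
Note that $G(N)=G(N\setminus\{i\})$ for every $i$.

The nucleolus of a benefit game $(N,v)$ is minus the nucleolus of the cost game $-v$. It is also the nucleolus of the cost game $v^*(S)=v(N)-v(N\setminus S)$, because $v^*(S)-x(S)=x(N\setminus S)-v(N\setminus S)$ for efficient $x$.

We use three known results on cost games.

\begin{description}
\item[(R1)] (Reduced game property; see Peleg and Sudh\"olter, 2007.) Let the core be nonempty and $\varnothing\ne T\subseteq N$. The restriction of $\nu$ to $T$ is the nucleolus of the game $S\mapsto\min_{L\subseteq N\setminus T}\{c(S\cup L)-\nu(L)\}$, $S\subseteq T$.

\item[(R2)] (Maschler et al., 1972.) In a concave game, $\nu$ is the only efficient vector $x$ such that, for all $i\ne j$,
\[
\min\{e(S,x):i\in S,\ j\notin S\}=\min\{e(S,x):j\in S,\ i\notin S\}.
\]

\item[(R3)] (Arin and I\~narra, 1998.) In a concave game with $n\ge2$, the proper coalitions of minimum excess at $\nu$ include a partition or an antipartition of $N$.
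\end{description}

The nucleolus is \emph{population monotonic} on a class of cost games if every game in the class satisfies $\nu_i(S,c_S)\ge\nu_i(T,c_T)$ for $i\in S\subseteq T\subseteq N$, where $c_S$ is the subgame on $S$. For benefit games the inequality is reversed.

For $p\neq0$, the class $A^p$ of $p$-additive games consists of the games $(N,w)$ of the following form. Each player with $w(\{i\})>0$ has weight $a_i=w(\{i\})^p$, the remaining players are null, and $w(S)=a(S)^{1/p}$ for every nonempty coalition of non-null players. As in Meca et al. (2007), these are benefit games for $0<p<1$ and cost games otherwise. Null players get $0$ in the core, and by (R1) deleting them does not affect the others. So, unless stated otherwise, we assume
\[
n\ge2,\qquad 0<a_1\le\dots\le a_n,\qquad W:=a(N).
\]
The modified SOC-rule is $\sigma^p_i(N,w)=a_i\,w(N)/W$.

A \emph{concave cost function} is a continuous concave function $F:[0,W]\to\mathbb R$ with $F(0)=0$. It need not be monotone or nonnegative. It defines the concave game $F\circ a$, given by $S\mapsto F(a(S))$. For $p>0$ put
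\[
F_p(t)=\begin{cases}
t^{1/p} & \text{if } p\ge1,\\
-t^{1/p} & \text{if } \frac12<p<1,\\
W^{1/p}-(W-t)^{1/p} & \text{if } 0<p\le\frac12 .
\end{cases}
\]
By the remarks on benefit games, every $(N,w)\in A^p$ satisfies
\begin{equation}
\nu(N,w)=\pm\,\nu(N,F_p\circ a), \label{red}
\end{equation}
with the minus sign exactly when $\frac12<p<1$. In all three cases $F_p$ is concave and $F_p'$ is convex on $(0,W)$. Moreover, $F_p'$ is strictly convex unless $p\in\{\frac12,1\}$.

When we count operations, arithmetic operations, comparisons and evaluations of $F$ have unit cost.

\section{\label{conc}Games with a concave cost function}

In this section $c=F\circ a$ for an arbitrary concave cost function $F$. We start with a standard linearization argument.

\begin{lemma}
\label{thr}Let $x\in\mathbb R^n$, $K\subseteq N$ and $0\le t\le W-a(K)$. The minimum of $F(t+a(L))-x(L)$ over $L\subseteq K$ is attained at a set $L_\lambda=\{j\in K:x_j/a_j>\lambda\}$ with $\lambda\in\mathbb R$.
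\end{lemma}

\begin{proof}
Let $L$ be a minimizer. The sets $\varnothing$ and $K$ have the required form, so assume that $L$ is neither. Then $0<t+a(L)<W$, and $F$ has a supporting line at that point, of slope $\lambda$ say. Replacing $L$ by $L_\lambda$ increases the objective by at most $\sum_{j\in L_\lambda}(\lambda a_j-x_j)-\sum_{j\in L}(\lambda a_j-x_j)\le0$.
\end{proof}

The following Theorem rests on two observations. Only $n-1$ partitions and their antipartitions matter in (R3), and the reduced games in (R1) are again of the form $F\circ a$. Define
\[
\varepsilon^+=\min_{1\le k<n}\frac{\sum_{j\le k}c(\{j\})+c(N\setminus[k])-c(N)}{k+1},\qquad
\varepsilon^-=\min_{1\le k<n}\frac{G([k])}{k+1}.
\]

\begin{theorem}
\label{gen}Let $F$ be a concave cost function and $\nu=\nu(N,F\circ a)$.
\begin{enumerate}
\item[(i)] $\nu_1=c(\{1\})-\varepsilon^+$ if $\varepsilon^+\le\varepsilon^-$, and $\nu_1=M_1+\varepsilon^-$ if $\varepsilon^-\le\varepsilon^+$.
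\item[(ii)] For each $i$, the vector $(\nu_i,\dots,\nu_n)$ is the nucleolus of $F^{i}\circ a$ on $\{i,\dots,n\}$, where $F^i$ is the concave cost function
\[
F^{i}(t)=\min_{L\subseteq[i-1]}\{F(t+a(L))-\nu(L)\}.
\]
\end{enumerate}
These formulas and efficiency give $\nu$ in $O(n^3)$ operations.
\end{theorem}

\begin{proof}
(i) Let $\varepsilon$ be the minimum excess of a proper coalition at $\nu$. Take a partition $\{S_0,\dots,S_k\}$. The excesses of its blocks, and those of their complements, add up to
\begin{equation}
\sum_{l=0}^kF(a(S_l))-c(N)\qquad\text{and}\qquad\sum_{l=0}^kF(W-a(S_l))-k\,c(N), \label{sums}
\end{equation}
respectively. Both sums are at least $(k+1)\varepsilon$.

For $j\le k$, the $j$ lightest blocks contain at least $j$ players, so they weigh at least $a([j])$. Hence the block weights of
\[
\mathcal P_k=\{\{1\},\dots,\{k\},N\setminus[k]\}
\]
majorize those of every partition with $k+1$ blocks. Since $F(t)$ and $F(W-t)$ are concave, Karamata's inequality shows that $\mathcal P_k$ minimizes both sums in (\ref{sums}). The two minimum values are the $k$-th numerators in $\varepsilon^+$ and $\varepsilon^-$. By (R3), one of the sums in (\ref{sums}) equals $(k+1)\varepsilon$ for some partition. Therefore $\varepsilon=\min\{\varepsilon^+,\varepsilon^-\}$.

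If $\varepsilon=\varepsilon^+$, all blocks of some $\mathcal P_k$ have excess $\varepsilon$. In particular $c(\{1\})-\nu_1=\varepsilon$. If $\varepsilon=\varepsilon^-$, the complements of all blocks of some $\mathcal P_k$ have excess $\varepsilon$. In particular $\nu_1-M_1=e(N\setminus\{1\},\nu)=\varepsilon$.

(ii) On $[0,W-a([i-1])]$ the function $F^i$ is a minimum of finitely many continuous concave functions. Also $F^i(0)=0$, because $\nu$ is in the core. Now apply (R1).

Finally, sort $[i-1]$ by $\nu_j/a_j$. By Lemma \ref{thr}, one value of $F^i$ then takes $O(n)$ operations. By (i), each $\nu_i$ with $i<n$ needs $O(n)$ such values.
\end{proof}

One special case will be used repeatedly.

\begin{corollary}
\label{med}Suppose in addition that the players $2,\dots,n-1$, if there are any, have the same weight. Put
\[
C=c(\{1\})+\frac{c(N)-\sum_{j\in N}c(\{j\})}{n},\quad H=\frac{c(\{1\})+M_1}{2},\quad E=M_1+\frac{G(N)}{n}.
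\]
Then $C\le E$, and $\nu_1$ is the point of $[C,E]$ closest to $H$. In particular, $\nu_1\ge\min\{H,E\}$.
\end{corollary}

\begin{proof}
The numerators in $\varepsilon^+$ and $\varepsilon^-$ are now concave in $k\in[1,n-1]$. A concave function that is at least $\lambda(k+1)$ at both ends of an interval is so throughout. Hence both minima are attained at $k=1$ or $k=n-1$. With $g=(c(\{1\})-M_1)/2$, this gives
\[
\varepsilon^+=\min\{g,\ c(\{1\})-C\},\qquad \varepsilon^-=\min\{g,\ E-M_1\}.
\]
The function $F(t)+F(W-t)-F(W)$ is concave and symmetric about $W/2$, and $a_1\le a_j\le W-a_1$ for all $j$. So $c(\{j\})-M_j\ge2g$ for all $j$, and
\[
(c(\{1\})-C)+(E-M_1)=\frac1n\sum_{j\in N}\left(c(\{j\})-M_j\right)\ge2g .
\]
This says that $C\le E$.

If $H>E$, then $\varepsilon^-<g=\varepsilon^+$ and $\nu_1=E$. If $H<C$, then $\varepsilon^+<g=\varepsilon^-$ and $\nu_1=C$. Otherwise $\varepsilon^+=\varepsilon^-=g$ and $\nu_1=H$.
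\end{proof}

\section{\label{padd}The nucleolus of $p$-additive games}

When $F'$ is convex, no reduced games are needed and the payments per unit of weight are ordered. The reason is the next Lemma. Let
\[
f(t)=F(W)-F(W-t).
\]
Then $f$ is convex, $f(0)=0$ and $M_i=f(a_i)$. For every efficient $x$,
\begin{equation}
e(N\setminus T,x)=x(T)-f(a(T)). \label{dual}
\end{equation}

\begin{lemma}
\label{psi}Let $F$ be a concave cost function with a convex derivative on $(0,W)$. For $0<B\le W$ and $\beta\ge0$, the function
\[
\psi_{B,\beta}(t)=\frac{f(t)+f(B)-f(B-t)+\beta}{2t}
\]
is nonincreasing on $(0,B/2]$, and $\psi_{B,\beta}(B/2)=(f(B)+\beta)/B$. It is strictly decreasing if $F'$ is strictly convex.
\end{lemma}

\begin{proof}
We have
\[
\psi_{B,\beta}(t)=\frac{\beta}{2t}+\frac1{2t}\int_0^t\left(f'(y)+f'(B-y)\right)dy.
\]
The integrand is convex and symmetric about $B/2$. So it is nonincreasing on $(0,B/2]$, and so is its mean over $(0,t]$. Strict convexity makes both strictly decreasing. The value at $B/2$ is immediate.
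\end{proof}

By (\ref{red}), the following Theorem gives the nucleolus of every $p$-additive game with $p>0$.

\begin{theorem}
\label{main}Let $F$ be a concave cost function with a convex derivative on $(0,W)$, and let $\nu=\nu(N,F\circ a)$.
\begin{enumerate}
\item[(i)] $\nu=M+z$, where for $i=1,\dots,n-1$
\begin{equation}
z_i=\min\left\{\min_{0\le l<i}\frac{G([l]\cup\{i\})-z([l])}{2},\ \min_{i\le k<n}\frac{G([k])-z([i-1])}{k-i+2}\right\} \label{rec}
\end{equation}
and $z_n=G(N)-z([n-1])$. This takes $O(n^2)$ operations.
\item[(ii)] $\nu_1/a_1\ge\dots\ge\nu_n/a_n$. If $F'$ is strictly convex, then $\nu_i/a_i>\nu_j/a_j$ whenever $a_i<a_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct a vector $z$, show that $M+z$ is the nucleolus, and derive (\ref{rec}) last. The construction is of the kind used by Arin and Feltkamp (1997) for games with a veto player. Write $N'=[n-1]$ and $e(S)=G(S)-z(S)$.

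\emph{Step 1: construction.} By concavity $G\ge0$. At time $t=0$ all players of $N'$ are active, and an active player has $z_i=t$. As soon as a coalition $S\subseteq N'$ with an active member satisfies $e(S)=t$, its members become inactive and keep their values. While $S$ has an active member, $e(S)-t$ is continuous, nonnegative and decreases at rate at least $2$. So the process ends, and then
\begin{gather}
e(S)\ge z_i\ge0\quad\text{whenever } i\in S\subseteq N', \label{w1}\\
\text{each } i\in N'\text{ belongs to some } S_i\subseteq N'\text{ with } e(S_i)=z_i. \label{w2}
\end{gather}
Put $z_n=G(N)-z(N')$, $x=M+z$ and $r_i=x_i/a_i$. Then $x$ is efficient, $e(S)=e(S,x)$, and $e(N\setminus\{i\})=z_i$ for all $i\in N$.

\emph{Step 2: $z_1\le\dots\le z_n$.} First, $z_n=e(N')\ge z_{n-1}$, because $G(N)=G(N')$. Now let $i<j<n$. If $i\in S_j$, then $z_i\le e(S_j)=z_j$. Otherwise let $S=(S_j\setminus\{j\})\cup\{i\}$ and $u=a(S_j)-a_j$. Since $u+a_i\le W-a_j$, concavity gives
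\[
G(S_j)-G(S)=\left[F(u+a_j)-F(u+a_i)\right]-\left[F(W-a_i)-F(W-a_j)\right]\ge0 .
\]
Hence $z_i\le e(S)\le e(S_j)+z_j-z_i=2z_j-z_i$, and $z_i\le z_j$.

\emph{Step 3: $r_1\ge\dots\ge r_n$.} Fix $i\in N'$. Put $L=S_i\setminus\{i\}$, $B=W-a(L)$ and $\beta=e(L)\ge0$. For $j\in N'\setminus L$ we have $2a_j\le a_j+a_n\le B$ and
\[
e(L\cup\{j\})=\beta+f(B)-f(B-a_j)-x_j .
\]
By (\ref{w1}) this is at least $z_j=x_j-f(a_j)$, and by (\ref{w2}) equality holds for $j=i$. That is,
\begin{equation}
r_j\le\psi_{B,\beta}(a_j)\quad\text{for } j\in N'\setminus L,\qquad r_i=\psi_{B,\beta}(a_i). \label{key}
\end{equation}
We distinguish three cases.

\begin{enumerate}
\item[(a)] $i<j<n$ and $j\notin L$. Then $r_j\le r_i$ by (\ref{key}) and Lemma \ref{psi}.

\item[(b)] $i<j<n$ and $j\in L$. Then $z_j\le e(S_i)=z_i$, so $z_j=z_i$ by Step 2. Let $B'=a_i+a_j\le a_i+a_n\le B$. By (\ref{key}) and the convexity of $f$,
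\[
2z_i\ge f(B)-f(B-a_i)-f(a_i)\ge f(B')-f(a_j)-f(a_i).
\]
Thus $\beta':=x_i+x_j-f(B')\ge0$. Since $x_i-x_j=f(a_i)-f(a_j)$, Lemma \ref{psi} gives
\[
r_i=\psi_{B',\beta'}(a_i)\ge\frac{f(B')+\beta'}{B'}=\frac{x_i+x_j}{a_i+a_j}.
\]
Hence $r_j\le r_i$.

\item[(c)] $i=n-1$ and $j=n$. By (\ref{key}), Lemma \ref{psi} and (\ref{dual}),
\[
r_{n-1}\ge\frac{f(B)+\beta}{B}=\frac{x(N\setminus L)}{a(N\setminus L)} .
\]
The right side is a weighted mean of the ratios $r_k$, $k\in N\setminus L$. By (a) and (b), those with $k\ne n$ are at least $r_{n-1}$. Hence $r_n\le r_{n-1}$.
\end{enumerate}

If $F'$ is strictly convex and $a_i<a_j$, the inequality supplied by Lemma \ref{psi} is strict in each case, and so $r_j<r_i$.

\emph{Step 4: $e(N\setminus T)\ge z_i$ whenever $i\in T\subseteq N'$.} By Step 2 we may take $i=\max T$. Put $u=a(T)-a_i$, $T'=T\cup\{n\}$ and $B=u+2a_i\le a(T')$. Then
\[
x(T\setminus\{i\})\ \ge\ u\,\frac{x(T')}{a(T')}\ \ge\ u\,\frac{f(a(T'))}{a(T')}\ \ge\ u\,\frac{f(B)}{B}\ \ge\ f(u+a_i)-f(a_i).
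\]
The first inequality follows from Step 3. The second follows from (\ref{dual}), because $N\setminus T'\subseteq N'$ has nonnegative excess. The third holds because $f$ is convex and $f(0)=0$. The fourth is a rearrangement of $\psi_{B,0}(a_i)\ge f(B)/B$. Now (\ref{dual}) gives $e(N\setminus T)\ge x_i-f(a_i)=z_i$.

\emph{Step 5: $x=\nu$.} Take $i<j$. We show that both minima in (R2) equal $z_i$. Let $S$ contain exactly one of $i$ and $j$. One of the sets $S$ and $N\setminus S$ lies in $N'$, and that set contains $i$ or $j$. By (\ref{w1}) or Step 4, $e(S)\ge\min\{z_i,z_j\}=z_i$.

Among the coalitions that contain $j$ but not $i$, this bound is attained by $N\setminus\{i\}$. Among those that contain $i$ but not $j$, it is attained by $N\setminus\{j\}$ if $z_j=z_i$. If $z_j>z_i$, it is attained by $S_i$, which by (\ref{w1}) does not contain $j$. So $x=\nu$, and Step 3 proves (ii).

\emph{Step 6: the recursion.} Fix $i\in N'$. For $l<i$, the inequality $z_i\le e([l]\cup\{i\})$ says that $z_i$ is at most the term of (\ref{rec}) indexed by $l$. For $i\le k<n$, Step 2 gives
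\begin{equation}
z_i\le z_k\le e([k])\le G([k])-z([i-1])-(k-i+1)z_i , \label{pool}
\end{equation}
so $z_i$ is at most the term indexed by $k$.

By (\ref{w1}) and (\ref{w2}), $z_i=\min\{e(S):i\in S\subseteq N'\}$. Apply Lemma \ref{thr} with $K=N'\setminus\{i\}$ and $t=a_i$. By Step 3, this minimum is attained at some $[l]\cup\{i\}$ with $l<i$, or at some $[k]$ with $i\le k<n$. In the first case $z_i$ equals the term indexed by $l$. In the second case $z_i=\dots=z_k$, so (\ref{pool}) holds with equality and $z_i$ equals the term indexed by $k$. This proves (\ref{rec}). With the partial sums of $a$, $M$ and $z$ stored, each term takes constant time.
\end{proof}

In an airport game, $M_j=0$ for $j<n$ and $G([k])=c(\{k\})$ for $k<n$. The second group of terms in (\ref{rec}) then becomes the recursion of Littlechild (1974) and S\"onmez (1993). The next example shows that for $p$-additive games the first group cannot be omitted.

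\begin{example}
Take $p=\frac13$ and $a=(1,2,3,4)$. Then $F_p(t)=1000-(10-t)^3$ and $M=(1,8,27,64)$. Formula (\ref{rec}) gives
\begin{gather*}
z_1=\min\{135,216,225\},\qquad z_2=\min\{240,256.5,255\},\\
z_3=\min\{315,310.5,262.5\}.
\end{gather*}
The value $z_2=240$ comes only from the term with $l=0$. The nucleolus is $(136,\,248,\,289.5,\,326.5)$, while the modified SOC-rule is $(100,200,300,400)$.
\end{example}

Games with $p<0$ are not concave when $n\ge3$. However, they are $1$-concave, which is the cost version of the $1$-convexity studied in Driessen (1988). The nucleolus of such games is known, and we include the short argument.

\begin{proposition}
\label{neg}Let $(N,w)\in A^p$ with $p<0$. Then $G(S)\ge G(N)>0$ for all nonempty $S$, and $\nu_i(N,w)=M_i+G(N)/n$. Moreover, $\nu_i/a_i>\nu_j/a_j$ whenever $a_i<a_j$.
\end{proposition}

\begin{proof}
The function $\phi(t)=(W-t)^{1/p}-W^{1/p}$ is increasing and convex on $[0,W)$, and $\phi(0)=0$. So it is superadditive. We have $M_i=-\phi(a_i)<0$, whence $G(N)>0$. For $S\ne\varnothing$,
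\[
G(S)-G(N)=\phi(a(N\setminus S))-\sum_{i\notin S}\phi(a_i)\ge0 .
\]
At $x_i=M_i+G(N)/n$, every proper coalition has excess $G(S)-|S|G(N)/n\ge G(N)/n$. Any other efficient $y$ has $y_i<x_i$ for some $i$, and then $e(N\setminus\{i\},y)<G(N)/n$. Hence $x=\nu$. Finally, $\nu_i/a_i=G(N)/(na_i)-\phi(a_i)/a_i$, and $\phi(t)/t$ is nondecreasing.
\end{proof}

\section{\label{soc}Comparison with the modified SOC-rule}

We can now say exactly in which direction the nucleolus departs from proportional sharing.

\begin{theorem}
\label{comp}Let $(N,w)\in A^p$, and let $i,j$ be non-null players with $a_i<a_j$. Then
\[
\frac{\nu_i}{\sigma_i^p}>\frac{\nu_j}{\sigma_j^p}\quad\text{if } p\notin[\tfrac12,1],\qquad\qquad
\frac{\nu_i}{\sigma_i^p}<\frac{\nu_j}{\sigma_j^p}\quad\text{if } \tfrac12<p<1 .
\]
Moreover, $\nu(N,w)=\sigma^p(N,w)$ if and only if $p\in\{\frac12,1\}$ or all non-null players have the same individual value.
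\end{theorem}

\begin{proof}
The inequalities follow from (\ref{red}), Theorem \ref{main}(ii) and Proposition \ref{neg}. They also prove the ``only if'' part. For the ``if'' part, the cases of equal weights and of $p=1$ are clear. If $F(t)=\theta t-\kappa t^2$ with $\kappa>0$, then at $x_i=a_i(\theta-\kappa W)$ we have
\begin{equation}
e(S,x)=\kappa\,a(S)\,a(N\setminus S)=e(N\setminus S,x). \label{quad}
\end{equation}
So this proportional vector is the nucleolus of $F\circ a$, by (R2). This covers $p=\frac12$.
\end{proof}

Thus, in an inventory cost game, the nucleolus shifts cost from the firms that order often to those that order rarely. The next Proposition gives the largest fraction of $w(N)$ that can be shifted.

\begin{proposition}
Let $p>0$, take $F=F_p$ with $W=1$, and let $\mu=\frac12(F'(0^+)+F'(1^-))$, which is $+\infty$ for $p>1$. Over all non-zero games in $A^p$, with any number of players,
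\[
\sup\frac{\sum_{i}|\nu_i-\sigma^p_i|}{2\,w(N)}=\sup_{0<s<1}\Big(\min\{F(s),\mu s\}-sF(1)\Big).
\]
For $p>1$ this equals $(p-1)\,p^{-p/(p-1)}$. For inventory cost games it is $\frac14$.
\end{proposition}

\begin{proof}
By homogeneity assume $W=1$. Let $x=\nu(N,F\circ a)$, $S=\{i:x_i>a_iF(1)\}$ and $s=a(S)$. By (\ref{red}), the quotient on the left equals $x(S)-sF(1)$. The right side is nonnegative, as is seen by letting $s\to0$, so we may assume $S\neq\varnothing$.

Since $x$ is in the core, $x(S)\le F(s)$. By Theorem \ref{main}(ii), $n\notin S$. For $i<n$, the term with $l=0$ in (\ref{rec}) gives $x_i/a_i\le\psi_{1,0}(a_i)\le\psi_{1,0}(0^+)=\mu$. Hence $x(S)\le\mu s$, and the upper bound follows.

Conversely, fix $s\in(0,1)$. Take $m$ players of weight $s/m$ and one of weight $1-s$, with $m$ large. In Corollary \ref{med},
\[
mE=\frac{m}{m+1}\left(F(s)+M_1\right)\to F(s),\qquad mH\to\mu s\qquad(m\to\infty).
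\]
So the lower limit of the total payment of the $m$ light players is at least $\min\{F(s),\mu s\}$. This proves the lower bound.

For $p>1$, the function $s^{1/p}-s$ attains its maximum at $s=p^{-p/(p-1)}$.
\end{proof}

\section{\label{pm}Population monotonicity}

The modified SOC-rule never harms a player when a new one joins. The nucleolus can do so in an inventory cost game with five firms.

\begin{example}
Take $p=2$ and $a=(4,7,7,7)$. In Corollary \ref{med} we have $H>1$ and
\[
E=\tfrac54-\tfrac34\left(\sqrt{21}-\sqrt{18}\right)<0.996,
\]
so $\nu_1<0.996$. Now add a fifth firm and let its weight tend to infinity. Then $M_j\to0$ for $j\le4$, so $H\to1$ and $E=M_1+G([4])/5\to1$. Hence firm $1$ pays more after a sufficiently large firm has joined.
\end{example}

The following Theorem shows that a failure of this kind occurs for every strictly concave cost function that is not quadratic. No differentiability is assumed.

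\begin{theorem}
\label{rigid}Let $F:[0,\infty)\to\mathbb R$ be continuous and strictly concave, with $F(0)=0$. Consider the class of all games $F\circ a$, with any finite player set and any positive weights. The nucleolus is population monotonic on this class if and only if $F(t)=\theta t-\kappa t^2$ for some $\theta\in\mathbb R$ and $\kappa>0$.
\end{theorem}

\begin{proof}
(if) By (\ref{quad}), player $i$ pays $a_i(\theta-\kappa\,a(S))$ in the subgame on $S$. This decreases as $S$ grows.

(only if) Let $\theta=\lim_{t\downarrow0}F(t)/t\in(-\infty,+\infty]$. Let $D$ be the set of positive numbers at which $F$ is differentiable. By concavity, $(0,\infty)\setminus D$ is countable and $F'$ is continuous on $D$. We claim that
\begin{equation}
\frac{F(s)}{s}=\frac{\theta+F'(s)}{2}\qquad\text{for all } s\in D. \label{ode}
\end{equation}
Suppose that (\ref{ode}) fails at some $s\in D$. There are two cases.

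\emph{Case 1: $F(s)/s<(\theta+F'(s))/2$.} We show that a heavy entrant harms a light player. Choose $s'\in D$ slightly larger than $s$, and a small $\eta\in(0,1)$, such that
\begin{equation}
\frac{F(s)}{s}-\eta F'(W)<(1-\eta)\frac{\theta+F'(W)}{2}\qquad\text{for } W\in\{s,s'\}. \label{choice}
\end{equation}
Let $m$ be large and $\delta=s/(m-\eta)$. The first game has one player of weight $(1-\eta)\delta$ and $m-1$ players of weight $\delta$, so $W=s$. The second game has one more player, of weight $s'-s>\delta$, so $W=s'$. Corollary \ref{med} applies to both.

Let $m\to\infty$. In both games $M_j/a_j\to F'(W)$ uniformly for $j\le m$. Hence $G(N)=G([m])\to F(s)-sF'(W)$. Also $n\delta\to s$. Therefore
\[
\frac{E}{\delta}\to\frac{F(s)}{s}-\eta F'(W),\qquad \frac H\delta\to(1-\eta)\frac{\theta+F'(W)}{2}.
\]
By (\ref{choice}), $\nu_1=E$ in both games for large $m$. Strict concavity gives $F'(s')<F'(s)$. So player $1$ pays more in the second game than in the first, a contradiction.

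\emph{Case 2: $F(s)/s>(\theta+F'(s))/2$.} Here $\theta$ is finite, and we show that light entrants harm a heavy player. Choose $b\in(0,s)$ so small that
\[
\rho:=\frac{F(s)-F(b)}{s-b}>\frac{\theta+F'(s)}{2}.
\]
Let $\gamma$ be the right derivative of $F$ at $b$. By strict concavity $\gamma<\theta$. Fix an integer $k\ge1$ with $k(\theta-\gamma)/2>\theta-\rho$.

Take $m$ light players of weight $\delta=(s-b)/m$ and one heavy player of weight $b$, and let $m\to\infty$. In Corollary \ref{med},
\[
C=\frac{F(\delta)+F(s)-F(b)}{m+1},\qquad \frac C\delta\to\rho,\qquad \frac H\delta\to\frac{\theta+F'(s)}{2}.
\]
So for large $m$ every light player pays $C$. The heavy player pays
\[
F(s)-mC=F(b)-\left(F(\delta)-C\right)=F(b)-(\theta-\rho)\delta+o(\delta).
\]
Now consider the subgame formed by the heavy player and $k$ light players. There $M_1/\delta\to\gamma$ and $E=(F(k\delta)+M_1)/(k+1)$. Hence
\[
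\frac H\delta\to\frac{\theta+\gamma}{2},\qquad \frac E\delta\to\frac{k\theta+\gamma}{k+1}\ge\frac{\theta+\gamma}{2}.
\]
By Corollary \ref{med}, in this subgame the heavy player pays at most
\[
F(b+k\delta)-k\min\{H,E\}=F(b)-\frac{k(\theta-\gamma)}{2}\,\delta+o(\delta).
\]
By the choice of $k$, for large $m$ this is less than the payment in the whole game. This is again a contradiction.

Thus (\ref{ode}) holds, and in particular $\theta$ is finite. The function $(F(s)-\theta s)/s^2$ is locally Lipschitz on $(0,\infty)$. On $D$ its derivative is $(sF'(s)+\theta s-2F(s))/s^3=0$. So it is a constant $-\kappa$, and $\kappa>0$ by strict concavity.
\end{proof}

For such a function, $\theta\,a(S)-F(a(S))=\kappa\,a(S)^2$. These are exactly the inventory games with non discriminatory temporary discounts that have no null players. So Theorem \ref{rigid} singles out that class by a property which mentions neither inventories nor powers.

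Strict concavity cannot be weakened to concavity. For $F(t)=\min\{t,1\}$, the game $F\circ a$ is additive if $W\le1$, and otherwise it is the dual of a bankruptcy game. Its nucleolus is then the Talmud rule (Aumann and Maschler, 1985), which is population monotonic (see Thomson, 2003).

Our last Theorem settles the question for every $p$.

\begin{theorem}
Let $p\ne0$. The following conditions are equivalent: (i) the nucleolus is population monotonic on $A^p$; (ii) $p\in\{\frac12,1\}$; (iii) the nucleolus coincides with the modified SOC-rule on $A^p$.
\end{theorem}

\begin{proof}
$(i)\Longrightarrow(ii)$ For $p>1$ apply Theorem \ref{rigid} to $F(t)=t^{1/p}$, and for $0<p<1$ apply it to $F(t)=-t^{1/p}$. Among these values only $p=\frac12$ gives a quadratic function.

For $p<0$ take $a=(\delta,1,1)$ and let $\delta\to0$. In the subgame on $\{1,2\}$, player $2$ pays $\frac12\left((1+\delta)^{1/p}+1-\delta^{1/p}\right)\to-\infty$. By Proposition \ref{neg}, the nucleolus of the whole game depends only on the values of coalitions with at least two players, so it stays bounded. Hence (i) fails.

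$(ii)\Longrightarrow(iii)$ This is contained in Theorem \ref{comp}.

$(iii)\Longrightarrow(i)$ Subgames of $p$-additive games are $p$-additive. So in the subgame on $S$ a non-null player $i$ is assigned $a_i\,a(S)^{1/p-1}$, and a null player is assigned $0$. The former amount is nondecreasing in $S$ for $0<p<1$ and nonincreasing otherwise.
\end{proof}

The results for $p$-additive games are collected below.

\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
 & Nucleolus & $\nu_i/\sigma_i^p$ as $a_i$ increases & Population \\
 & & across players & monotonic \\ \hline\hline
$p<0$ & $M_i+G(N)/n$ & decreasing & no \\ \hline
$0<p<\frac12$ & (\ref{red}) and (\ref{rec}) & decreasing & no \\ \hline
$p=\frac12$ & $\sigma^p$ & constant & yes \\ \hline
$\frac12<p<1$ & (\ref{red}) and (\ref{rec}) & increasing & no \\ \hline
$p=1$ & $\sigma^p$ & constant & yes \\ \hline
$p>1$ & (\ref{red}) and (\ref{rec}) & decreasing & no \\ \hline
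\end{tabular}
\end{center}

\section*{References}
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Arin J and Feltkamp V (1997) The nucleolus and kernel of veto-rich transferable utility games. International Journal of Game Theory 26:61-73.

Arin J and I\~narra E (1998) A characterization of the nucleolus for convex games. Games and Economic Behavior 23:12-24.

Aumann RJ and Maschler M (1985) Game theoretic analysis of a bankruptcy problem from the Talmud. Journal of Economic Theory 36:195-213.

Blier-Wong C and Lauzier JG (2026) Designing entry-monotone risk-sharing pools. arXiv:2606.00972.

Deng X and Papadimitriou CH (1994) On the complexity of cooperative solution concepts. Mathematics of Operations Research 19:257-266.

Driessen TSH (1988) Cooperative Games, Solutions and Applications. Dordrecht: Kluwer.

Faigle U, Kern W and Kuipers J (2001) On the computation of the nucleolus of a cooperative game. International Journal of Game Theory 30:79-98.

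Karsten F, Slikker M and Borm P (2017) Cost allocation rules for elastic single-attribute situations. Naval Research Logistics 64:271-286.

Legros P (1986) Allocating joint costs by means of the nucleolus. International Journal of Game Theory 15:109-119.

Littlechild SC (1974) A simple expression for the nucleolus in a special case. International Journal of Game Theory 3:21-29.

Maggiorano G, Sosso A and Stauffer G (2025) Faster algorithms for the least-core value and the nucleolus in convex games. arXiv:2509.02380.

Maschler M, Peleg B and Shapley LS (1972) The kernel and bargaining set for convex games. International Journal of Game Theory 1:73-93.

Meca A, Guardiola LA and Toledo A (2007) p-additive games: a class of totally balanced games arising from inventory situations with temporary discounts. TOP 15:322-340. Posted on arXiv in February 2024.

Meca A, Timmer J, Garc\'{\i}a-Jurado I and Borm P (2004) Inventory games. European Journal of Operational Research 156:127-139.

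Peleg B and Sudh\"olter P (2007) Introduction to the Theory of Cooperative Games, 2nd edition. Berlin: Springer.

Schmeidler D (1969) The nucleolus of a characteristic function game. SIAM Journal on Applied Mathematics 17:1163-1170.

S\"onmez T (1993) Population-monotonicity of the nucleolus on a class of public good problems. University of Rochester. Available as MPRA Paper 58248.

Sprumont Y (1990) Population monotonic allocation schemes for cooperative games with transferable utility. Games and Economic Behavior 2:378-394.

Sudh\"olter P (1998) Axiomatizations of game theoretical solutions for one-output cost sharing problems. Games and Economic Behavior 24:142-171.

Thomson W (2003) Axiomatic and game-theoretic analysis of bankruptcy and taxation problems: a survey. Mathematical Social Sciences 45:249-297.

\end{document}
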